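# The Polynomial-Time Eigengap Threshold of Robust Distributed Gaussian PCA under the Hypergraphic Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Median-of-means methods for distributed principal component analysis (PCA) tolerate corrupted nodes, but their guarantees require honest nodes to locate the principal subspace on their own. We ask how far below this level a polynomial-time estimator can work. There are $K$ nodes, each with $b>p$ Gaussian observations in $\mathbb R^p$. The covariance is arbitrary with norm at most one, a small fraction $\varepsilon$ of the nodes is adversarial, and nodes may send their full covariance matrices. Take the rank fixed and $K,b,p$ polynomially related. With unlimited computation, the smallest usable eigengap is $\sqrt{p/(Kb)}+\varepsilon/\sqrt b$, up to a logarithm. We show that polynomial time adds the term $\sqrt{\varepsilon p/(b\sqrt K)}$. Above the resulting threshold, up to logarithms, a semidefinite estimator attains the minimax rate within a factor $\sqrt{\log(1/\varepsilon)}$. Below it by any power of $p$, no polynomial-time estimator is consistent, assuming the hypergraphic planted clique conjecture. Thus, for constant $\varepsilon$ and $K\le p^2$, an efficient method extracts from $K$ nodes the value of about $\sqrt K$ of them. The mean has no such gap.

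## 1 Introduction

Principal component analysis describes a distribution by its mean and a leading eigenspace of its covariance. When the data are spread over $K$ nodes of size $b$, the standard approach computes PCA on each node and combines the results (Fan et al., 2019). If some nodes may be faulty or hostile, the average is replaced by a robust aggregate. Minsker (2015) used the geometric median, and Charisopoulos and Damle (2022) and Singh and Vaswani (2024) developed robust aggregation of local eigenspaces. You (2026) aggregates mean–subspace pairs by a scale-calibrated median on $\mathbb R^p\times\mathrm{Gr}(r,p)$. That paper works in fixed dimension and leaves open both growing $p$ and the joint choice of $K$ and $b$.

These guarantees need most local estimates to be close to the target already. In the worst case this means an eigengap $\Delta\gtrsim\sqrt{p/b}$, however many nodes there are. With $n=Kb$ observations and a fraction $\varepsilon$ of bad nodes, the statistical requirement is only that $\Delta$ exceed

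$$
\delta_{\rm s}=\sqrt{\frac pn}+\frac{\varepsilon}{\sqrt b},
$$

up to a logarithm. A joint design of $K$ and $b$ depends on how much of the interval between these levels an algorithm can reach.

We show that the answer is governed by a third quantity,

$$
\delta_{\rm c}=\sqrt{\frac{\varepsilon p}{b\sqrt K}} .
$$

For Gaussian data with $b>p$, fixed rank and polynomially related parameters, the polynomial-time threshold is $\delta_{\rm s}+\delta_{\rm c}$ up to subpolynomial factors. The algorithm is unconditional. The matching lower bound assumes the hypergraphic planted clique conjecture. For example, let $K=p$, $b=2p$, and let $\varepsilon$ be a small constant. The guarantees for local PCA then need a constant eigengap, efficient estimation needs $p^{-1/4}$, and unrestricted estimation needs $p^{-1/2}$.

This gap comes from the node structure. When single observations are corrupted, efficient algorithms find a leading eigenvector down to a gap of about $\sqrt{p/n}+\varepsilon$, which is nearly optimal in that model (Jambulapati et al., 2020; Diakonikolas et al., 2023). Nodes make gaps far below $\varepsilon$ identifiable. In that range, bad nodes can cancel the signal in the pooled covariance while each of them looks like noise. What remains is a rank-one signal in a $K\times p\times p$ array, as in tensor PCA.

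The closest computational results concern spectral-norm estimation of the whole covariance from individually corrupted observations. There, algorithms and lower bounds in restricted models meet near $\varepsilon^2p^2$ samples (Diakonikolas et al., 2017, 2025b). Corrupted batches were introduced for discrete distributions by Qiao and Valiant (2018). Chen et al. (2020) and Jain and Orlitsky (2020) gave efficient algorithms for that problem, and Kamath et al. (2026) gave a statistical query bound on its attainable error. We know of no earlier computational lower bound for PCA with corrupted nodes.

Several of our tools are borrowed. The estimator combines convex reweighting (Diakonikolas et al., 2019; Cheng et al., 2019) with sum-of-squares moment constraints (Kothari et al., 2018). Its certificate is the one Hopkins et al. (2015) used for three-way tensors. The reduction begins with the Gaussianization of Ma and Wu (2015) and Brennan et al. (2018), which Zhang and Xia (2018) applied to hypergraphs. Brennan and Bresler (2020) used centered two-valued designs to create contaminated samples from a planted clique with partly revealed location. We use a sparse random design, which needs no such side information. Our contributions, all for $b>p$, $K\le e^p$ and small $\varepsilon$, are the following.

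1. We give a polynomial-time estimator of an arbitrary Gaussian covariance with operator-norm error $\delta_{\rm s}+\delta_{\rm c}$, up to logarithms. For $K\le p^2$ the bound also holds for sub-Gaussian data.
2. Once the eigengap exceeds this error, we remove $\delta_{\rm c}$ from the subspace error. For Gaussian data and fixed rank, the result is minimax optimal up to $\sqrt{\log(1/\varepsilon)}$.
3. We reduce hypergraphic planted clique to robust distributed PCA with eigengap $p^{-\zeta}\delta_{\rm c}$, for any $\zeta>0$. The reduction covers every polynomial scaling of $K$ and $b$ with $\varepsilon\ge K^{-1/2}$, and its bad nodes merely draw from other Gaussian distributions.
4. We derive a design rule. On the polynomial scale, about $\sqrt{Kp}$ bad nodes are statistically harmless. Under the conjecture, only about $\sqrt K$ are harmless to an efficient estimator.

Section 2 sets up the model. Section 3 constructs the estimator. Section 4 gives the statistical and computational limits, and Section 5 turns them into a rule for choosing the number of nodes. Section 6 concludes. Proofs are in the Appendix.

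## 2 Robust distributed PCA in growing dimension

### 2.1 Target and node summaries

The observations have mean $\mu_0$ and covariance $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Let $\mathcal U_0\in\mathrm{Gr}(r,p)$ be the leading eigenspace. The Grassmann distance $d_{\rm Gr}$ is the Euclidean norm of the vector $\Theta$ of principal angles, so $d_{\rm Gr}\le\frac\pi2\|\sin\Theta\|_F$. The largest angle is $\vartheta_{\max}$.

Node $k$ reports its sample mean $\widehat\mu_k$ and its unbiased sample covariance $M_k$, which has $\nu=b-1$ degrees of freedom. Our estimator uses these reports. Our lower bounds allow access to all raw data.

### 2.2 Notation and assumptions

The letters $c,C,\varepsilon_0$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

- **(A1)** *Sampling and eigengap.* The $n=Kb$ observations are independent $\mathcal N(\mu_0,\Sigma)$ vectors, with $\|\Sigma\|\le1$ and $\lambda_r-\lambda_{r+1}\ge\Delta$.
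- **(A2)** *Sizes.* We have $2\le p<b$ and $K\le e^p$.
- **(A3)** *Bad nodes.* An adversary inspects all observations and replaces the data of at most $\varepsilon K$ nodes. The value $\varepsilon\le\varepsilon_0$ is known, and $\varepsilon K$ is a positive integer.

The upper bounds use two logarithmic enlargements of the basic rates:

$$
\delta_0=\sqrt{\frac pn}+\varepsilon\sqrt{\frac{\log(1/\varepsilon)}b},
\qquad
\delta_1=\delta_0+(\log p)^{1/4}\delta_{\rm c}.
$$

Running times refer to real arithmetic with access to Gaussian random variables. Convex programs are solved to accuracy $n^{-2}$. This adds $O(1/n)$ to the estimation errors in each step, and we omit it.

## 3 Polynomial-time aggregation

### 3.1 Certified reweighting of node covariances

Define the admissible node weights by

$$
\mathcal W=\Big\{w\in\mathbb R^K:\ \sum_kw_k=1,\ \ 0\le w_k\le\frac1{(1-\varepsilon)K}\Big\}.
$$

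For quartic forms in $v\in\mathbb R^p$, write $f\preceq g$ if $g-f$ is a sum of squares of polynomials. This is a semidefinite constraint of polynomial size.

Given a symmetric pilot matrix $\Psi$, the *covariance step* minimizes $\tau$ over $w\in\mathcal W$ and $\tau\in\mathbb R$, subject to

$$
\sum_kw_k\{v^T(M_k-\Psi)v\}^2\ \preceq\ \frac2\nu(v^T\Psi v)^2+\tau\|v\|^4 . \tag{1}
$$

It then replaces $\Psi$ by $\sum_kw_kM_k$. The first term on the right is the variance an honest node would have if the pilot were correct. Start from $\Psi=0$, perform $\ell=\lceil\log_2n\rceil$ steps, and call the result $\widehat\Sigma$.

**Theorem 1 (Covariance aggregation).** *Assume (A1)–(A3); no eigengap is needed. With probability at least $1-C/p$,*

$$
\|\widehat\Sigma-\Sigma\|\le C\min\{\delta_1,1\}.
$$

The term $\delta_{\rm c}$ is the price of certifying (1) by a sum of squares. The bound is largely insensitive to Gaussianity.

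**Proposition 2 (Sub-Gaussian observations).** *Assume (A2) and (A3). Let the observations be i.i.d. with $\mathbb E e^{v^T(X-\mu_0)}\le e^{\|v\|^2/2}$ for all $v$. Put $\nu=\lfloor b/2\rfloor$, and let $M_k$ be the average of $\xi_i\xi_i^T$ over the $\nu$ differences $\xi_i=(X_{2i}-X_{2i-1})/\sqrt2$ on node $k$. With probability at least $1-C/p$,*

$$
\|\widehat\Sigma-\Sigma\|\le C\big(\delta_1+\sqrt{\varepsilon/b}\big).
$$

For $K\le p^2$ the additional term is at most $\delta_{\rm c}$.

### 3.2 Refinement of the mean and the subspace

A vector is easier to aggregate than a matrix. Given reports $x_k\in\mathbb R^p$, a variance proxy $\widehat V$ and a pilot $m$, the *vector step* minimizes

$$
\lambda_{\max}\Big\{\sum_kw_k(x_k-m)(x_k-m)^T-\widehat V\Big\}\quad\text{over }w\in\mathcal W, \tag{2}
$$

and replaces $m$ by $\sum_kw_kx_k$. We always perform $\ell$ such steps, in one of two ways.

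- To estimate $\mu_0$, use $x_k=\widehat\mu_k$ and $\widehat V=\widehat\Sigma/b$. Start from the report whose median distance to all reports is smallest. Call the result $\widetilde\mu$.
- To estimate $\Sigma u$ for a unit vector $u$, use $x_k=M_ku$ and $\widehat V=\{(u^T\widehat\Sigma u)\widehat\Sigma+\widehat\Sigma uu^T\widehat\Sigma\}/\nu$. Start from $\widehat\Sigma u$.

For the subspace, let $U\in\mathbb R^{p\times r}$ initially be a leading orthonormal eigenbasis of $\widehat\Sigma$. Estimate $\Sigma U$ column by column, obtaining $R$, and form

$$
\Sigma'=\widehat\Sigma+\mathcal L_U(R-\widehat\Sigma U),\qquad
\mathcal L_U(F)=FU^T+UF^T-\tfrac12U(U^TF+F^TU)U^T. \tag{3}
$$

Replace $U$ by a leading orthonormal eigenbasis of $\Sigma'$. After $\ell$ such updates, let $\widetilde{\mathcal U}$ be the span of $U$. The whole procedure takes polynomial time and does not use $\Delta$.

**Theorem 3 (Mean and subspace rates).** *Assume (A1)–(A3). With probability at least $1-C/p$, both of the following hold.*

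*(a) For every value of the eigengap, $\|\widetilde\mu-\mu_0\|\le C\delta_0$.*

*(b) If $\Delta\ge C\{\sqrt r\,\delta_0+(\log p)^{1/4}\delta_{\rm c}\}$, then*

$$
d_{\rm Gr}(\widetilde{\mathcal U},\mathcal U_0)\le C\sqrt r\,\frac{\delta_0}{\Delta}.
$$

The quantity $\delta_{\rm c}$ appears in the condition of (b) but not in its conclusion. It determines whether the subspace can be found, and it does not affect the accuracy once the subspace has been found.

## 4 Limits of robust aggregation

### 4.1 Unlimited computation

The following benchmark is included for comparison. Its lower bound uses standard arguments (Vu and Lei, 2013; Chen et al., 2018).

**Proposition 4 (Statistical threshold).** *Assume (A1)–(A3).*

*(a) Some estimator, not required to be efficient, has Grassmann error at most $C\sqrt r\,\delta_0/\Delta$ with probability at least $1-C/p$.*

*(b) If $r\le p/2$ and $\Delta\le1/2$, every estimator has worst-case expected Grassmann error at least $c\min\{1,\delta_{\rm s}/\Delta\}$.*

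### 4.2 Polynomial time

Let $\mathcal G_d(N_0)$ be the random $d$-uniform hypergraph on $N_0$ vertices in which each edge is present independently with probability $1/2$. To plant a clique, choose a uniformly random vertex set of a given size and include every edge inside it. The following assumption is standard in the study of tensor problems (Zhang and Xia, 2018; Luo and Zhang, 2022).

**Conjecture (Hypergraphic planted clique, HPC).** *Fix $d\ge3$ and $\gamma\in(0,1/2)$. No randomized polynomial-time test distinguishes $\mathcal G_d(N_0)$ from the same model with a planted clique of size $\lfloor N_0^{1/2-\gamma}\rfloor$, with error probabilities summing to at most $1/2$ for all large $N_0$.*

By a *polynomial scaling* we mean that $r$ is fixed and that $K,b,\varepsilon,\Delta$ are polynomial-time computable functions of $p$. They must satisfy (A2) and (A3), with $b\le p^{O(1)}$ and $K=p^{a+o(1)}$ for some $a>0$.

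**Theorem 5 (Computational threshold).** *Assume HPC. Fix $\zeta>0$ and a polynomial scaling with*

$$
\varepsilon\ge K^{-1/2},\qquad \Delta\le p^{-\zeta}\delta_{\rm c}.
$$

*No randomized polynomial-time estimator $\widehat{\mathcal U}$ satisfies*

$$
\mathbb P\{\cos\vartheta_{\max}(\widehat{\mathcal U},\mathcal U_0)\ge p^{-1/5}\}\ge2/3 \tag{4}
$$

*for all large $p$, all distributions in (A1), and all adversaries in (A3). This remains true if the bad nodes are chosen before sampling and each draws independent observations from some centered Gaussian distribution.*

The theorem excludes even a weak correlation with one of the principal directions. Nothing is lost by requiring $\varepsilon\ge K^{-1/2}$, since otherwise $\delta_{\rm c}\le\sqrt{p/n}$.

The reduction produces an honest majority as follows. The hypergraph is converted into many Gaussian matrices, a few of which contain a common rank-one signal. Each node receives a multiple of the sum of all the matrices, minus the sum of a small random subset. Most subsets miss every signal matrix, so most nodes receive exactly the same signal. The other nodes receive a larger signal of the opposite sign, and they are the bad nodes.

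## 5 Joint design of the number and size of nodes

Call an estimator *consistent* if its Grassmann error tends to zero in probability as $p\to\infty$, uniformly over (A1) and (A3).

**Corollary 6 (Polynomial-time threshold).** *Fix $\zeta>0$ and a polynomial scaling.*

*(a) If $\Delta\ge p^{\zeta}(\delta_{\rm s}+\delta_{\rm c})$, then $\widetilde{\mathcal U}$ is consistent and attains the minimax rate up to a factor $C\sqrt{r\log(1/\varepsilon)}$.*

*(b) If $\Delta\le p^{-\zeta}(\delta_{\rm s}+\delta_{\rm c})$ and HPC holds, then no polynomial-time estimator is consistent.*

Let $f=\varepsilon K$ be the number of bad nodes and put $x=f/\sqrt K$. The table gives the required value of $\Delta^2$ as a multiple of the uncontaminated value $p/n$, ignoring subpolynomial factors.

| Method | Required $\Delta^2/(p/n)$ |
|---|---|
| Existing guarantees for aggregating local PCA | $K$ |
| Best polynomial-time estimator, under HPC | $1+x+x^2/p$ |
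| Best unrestricted estimator | $1+x^2/p$ |

The last two rows differ when $1\ll x\ll p$. Their ratio is largest at $x=\sqrt p$, where it is of order $\sqrt p$. Throughout this range, an efficient estimator behaves as if it had $b\sqrt K/\varepsilon$ clean observations.

For a fixed number $f$ of faults, and as long as $b>p$, an efficient method therefore needs $K\gtrsim f^2$ nodes to recover the uncontaminated threshold. Unrestricted estimation needs only $K\gtrsim f+f^2/p$. For a fixed fraction $\varepsilon$ and fixed $n$, dividing the data further begins to cost an efficient method at $K\approx\varepsilon^{-2}$. It begins to cost an unrestricted method only at $K\approx p\varepsilon^{-2}$.

## 6 Conclusion

For Gaussian data with $b>p$ and fixed rank, the two factors of the mean–subspace parameter behave differently under corrupted nodes. The mean can be estimated efficiently at nearly the statistical rate. The subspace can be estimated efficiently well below the level at which local PCA works. Under HPC, however, it cannot be found polynomially below $\delta_{\rm c}$. No efficiently computable choice of metric, scale or aggregation rule avoids this limit.

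Three restrictions remain. We do not determine the threshold for $b\le p$ or the optimal dependence on a growing rank. Our estimator has each node send order $p^2$ numbers and solves large semidefinite programs, so practical versions are still needed. Finally, the lower bound is conditional, and it resolves the threshold only up to subpolynomial factors.

# Appendix

## A Proofs

### A.1 Two preliminary lemmas

We use two inequalities of Tropp (2012, Theorems 1.3 and 1.6). Let $A_i$ be independent centered $m_1\times m_2$ matrices with $\|A_i\|\le L$.

- *Matrix Hoeffding.* If there are $K$ of them and they are symmetric, then $\mathbb P(\|\sum A_i\|\ge t)\le2m_1\exp\{-t^2/(8KL^2)\}$.
- *Matrix Bernstein.* If $\|\sum\mathbb EA_iA_i^T\|$ and $\|\sum\mathbb EA_i^TA_i\|$ are at most $V$, then $\mathbb P(\|\sum A_i\|\ge t)\le(m_1+m_2)\exp\{-t^2/(2V+2Lt/3)\}$.

A superscript $\circ$ marks a node summary before corruption. In both the Gaussian and the sub-Gaussian setting, $M_k^\circ$ is an average of $\nu\ge p/2$ independent matrices $\xi\xi^T$. Here $\xi$ is centered and sub-Gaussian with covariance $\Sigma$. Put $Z_k=\sqrt\nu(M_k^\circ-\Sigma)$.

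A *linear statistic* is $u^TM_kv$ or $v^T\widehat\mu_k$, for unit vectors $u,v$. Given one, let $y_k$ be its reported value minus its clean expectation. Let $z_k$ be $\sqrt\nu$ times its centered clean value, and put $s=\mathbb Ez_k^2$. Then $y_k=z_k/\sqrt\nu$ on honest nodes. For Gaussian data, the statistic $u^TM_kv$ has

$$
s=(u^T\Sigma u)(v^T\Sigma v)+(u^T\Sigma v)^2 .
$$

Set

$$
\chi=\varepsilon\log(1/\varepsilon)+\sqrt{p/K}+p/K,
\qquad
\kappa=p\min\{1,\sqrt{\log p/K}\}.
$$

Since $2\varepsilon\sqrt{p/K}\le\varepsilon^2+p/K$, we have

$$
\varepsilon\chi/\nu\le C\delta_0^2. \tag{5}
$$

**Lemma 7 (Clean nodes).** *With probability at least $1-C/p$, the following hold simultaneously for all linear statistics.*

1. $|K^{-1}\sum_kz_k|\le C\sqrt{p/K}$.
2. $K^{-1}\sum_kt_kz_k^2\le C\{\varepsilon\log(1/\varepsilon)+p/K\}$ *whenever $t\in[0,1]^K$ and $\sum_kt_k\le2\varepsilon K$.*
3. $|K^{-1}\sum_kz_k^2-s|\le C(\sqrt{p/K}+p/K)$.
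4. $\|K^{-1}\sum_kZ_k\otimes Z_k-\mathbb E(Z_1\otimes Z_1)\|\le C\kappa$, *and $\max_k\|\widehat\mu_k^\circ-\mu_0\|\le C\sqrt{p/b}$.*

*Proof.* For fixed $u,v$, the scalar Bernstein inequality gives

$$
\mathbb P(|u^TZ_kv|>t)\le2\exp\{-c\min(t^2,t\sqrt\nu)\}.
$$

Take a $1/4$-net of the sphere with at most $9^p$ points. A union bound over the net and integration of the tail show, since $\nu\ge p/2$, that for a large absolute constant $C_1$,

$$
\mathbb E\big[(1+\|Z_k\|^2)\mathbf 1\{\|Z_k\|>C_1\sqrt p\}\big]\le e^{-2p}.
$$

Replace $Z_k$ by zero when its norm exceeds $C_1\sqrt p$. As $K\le e^p$, this changes no node except with probability $e^{-p}$. It changes first and second moments, including $\mathbb E(Z_k\otimes Z_k)$, by at most $e^{-2p}\le K^{-2}$.

The truncated $z_k$ is at most $C_1\sqrt{2\nu}$ in absolute value. Its tail is therefore sub-Gaussian, and $\mathbb Ee^{cz_k^2}\le2$. The statistics of the mean satisfy this bound without truncation.

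For fixed $u,v$, parts 1 and 3 now hold with failure probability $e^{-C'p}$, for any prescribed constant $C'$, by Hoeffding's and Bernstein's inequalities. Take a union bound over pairs of net points. The expression in part 1 is linear in each vector, and the one in part 3 is quadratic in each vector. Passing from the net to the sphere therefore costs a factor of at most four.

For part 2 it suffices to treat indicators of sets $I$ of size $2\varepsilon K$. Exponential Markov gives

$$
\mathbb P\Big(c\sum_{k\in I}z_k^2>|I|\log2+t\Big)\le e^{-t}.
$$

Choose $t=C\{p+\varepsilon K\log(1/\varepsilon)\}$ and take a union bound over $I$ and the nets. The square root of the sum is the norm of a bilinear or linear map, so its supremum is at most twice its maximum on the nets.

Finally, the truncated matrices $Z_k\otimes Z_k$ have dimension $p^2$ and norm at most $C_1^2p$. This bound and matrix Hoeffding give the first claim of part 4. The second follows from the sub-Gaussian tail, the net, and $K\le e^p$. ∎

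Through Section A.4 we work on this event. Fix a set $G$ of exactly $(1-\varepsilon)K$ honest nodes, and let $w^*\in\mathcal W$ be uniform on $G$.

**Lemma 8 (Variance controls bias).** *For every linear statistic and every $w\in\mathcal W$,*

$$
\Big|\sum_{k\in G}w_ky_k\Big|\le C\delta_0. \tag{6}
$$

*If also $\sum_kw_k(y_k-e)^2\le s/\nu+\tau$ for some $e\in\mathbb R$ and $\tau\ge0$, then*

$$
\Big|\sum_kw_ky_k\Big|\le C\big(\delta_0+\sqrt\varepsilon\,|e|+\sqrt{\varepsilon\tau}\big). \tag{7}
$$

*Proof.* Write $w_k=(1-t_k)/\{(1-\varepsilon)K\}$ for $k\in G$, and put $t_k=1$ otherwise. The total weight outside $G$ is at most $\varepsilon/(1-\varepsilon)$. Hence $t\in[0,1]^K$ and $\sum_kt_k\le2\varepsilon K$.

By Cauchy–Schwarz and part 2 of Lemma 7,

$$
K^{-1}\Big|\sum_kt_kz_k\Big|\le C\big[\varepsilon\{\varepsilon\log(1/\varepsilon)+p/K\}\big]^{1/2}.
$$

Together with part 1, this proves (6).

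Parts 2 and 3 give $\sum_{k\in G}w_ky_k^2\ge(s-C\chi)/\nu$. By (6),

$$
\sum_{k\in G}w_k(y_k-e)^2\ge(s-C\chi)/\nu-C\delta_0|e|.
$$

Subtracting this from the hypothesis gives

$$
\sum_{k\notin G}w_k(y_k-e)^2\le\tau+C\chi/\nu+C\delta_0|e|.
$$

The weight outside $G$ is at most $2\varepsilon$, so Cauchy–Schwarz yields

$$
\Big|\sum_{k\notin G}w_ky_k\Big|\le2\varepsilon|e|+\{2\varepsilon(\tau+C\chi/\nu+C\delta_0|e|)\}^{1/2}.
$$

Now (5) and (6) give (7). ∎

### A.2 Proof of Theorem 1

For a symmetric $p^2\times p^2$ matrix $A$ we have $(v\otimes v)^TA(v\otimes v)\preceq\|A\|\|v\|^4$, because $\|A\|I-A$ is positive semidefinite. In particular, for symmetric $p\times p$ matrices $A,B$,

$$
\pm(v^TAv)(v^TBv)\preceq\|A\|\|B\|\|v\|^4. \tag{8}
$$

Consider one covariance step, and put $\eta=\|\Psi-\Sigma\|$. We first bound the optimal $\tau$ by trying the weights $w^*$.

Part 4 of Lemma 7 and the identity $\mathbb E(v^TZ_kv)^2=2(v^T\Sigma v)^2$ give

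$$
\sum_kw_k^*(v^TZ_kv)^2
\preceq\frac1{(1-\varepsilon)K}\sum_{k=1}^K(v^TZ_kv)^2
\preceq2(v^T\Sigma v)^2+C(\kappa+\varepsilon)\|v\|^4. \tag{9}
$$

Put $\bar E=\sum_kw_k^*(M_k-\Sigma)$. By (6), $\|\bar E\|\le C\delta_0$. With weights $w^*$, the left side of (1) equals

$$
\frac1\nu\sum_kw_k^*(v^TZ_kv)^2
+2(v^T\bar Ev)\{v^T(\Sigma-\Psi)v\}
+\{v^T(\Sigma-\Psi)v\}^2.
$$

Factoring a difference of squares and applying (8) also gives

$$
\pm\{(v^T\Sigma v)^2-(v^T\Psi v)^2\}\preceq\eta(2+\eta)\|v\|^4. \tag{10}
$$

By (8)–(10), the optimal $\tau$ is at most

$$
\bar\tau=C\{(\kappa+\varepsilon+\eta)/\nu+\delta_0\eta+\eta^2\}.
$$

Now let $w$ be the minimizer, and evaluate (1) at any unit vector $v$. By (10), the statistic $v^TM_kv$ satisfies the hypothesis of (7), with $e=v^T(\Psi-\Sigma)v$ and $C\bar\tau$ in place of $\tau$. Taking the supremum over $v$, the new error satisfies

$$
\eta_{\rm new}\le C\big\{\delta_0+\sqrt{\varepsilon\kappa/\nu}+\sqrt\varepsilon\,\eta+\sqrt{\varepsilon\eta/\nu}\big\}.
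$$

Choose $\varepsilon_0$ so that $C\sqrt{\varepsilon_0}\le1/4$. Since $C\sqrt{\varepsilon\eta/\nu}\le\eta/4+C^2\varepsilon/\nu$ and $\varepsilon/\nu\le C\delta_0$,

$$
\eta_{\rm new}\le\eta/2+C\big(\delta_0+\sqrt{\varepsilon\kappa/\nu}\big). \tag{11}
$$

The initial error is at most one, and $2^{-\ell}\le1/n\le\delta_0$. Finally, $\delta_0\le C$ and $\sqrt{\varepsilon\kappa/\nu}\le C\min\{(\log p)^{1/4}\delta_{\rm c},1\}$. Iterating (11) proves the theorem. ∎

### A.3 Proof of Proposition 2

Diakonikolas et al. (2025a) prove that every centered random vector $\xi$ with sub-Gaussian constant one satisfies $\mathbb E(v^T\xi)^4\preceq C\|v\|^4$, with $C$ independent of the dimension and the distribution. Hence

$$
\mathbb E(v^TZ_kv)^2=\mathbb E(v^T\xi)^4-(v^T\Sigma v)^2\preceq C\|v\|^4.
$$

The right side of (9) can thus be replaced by $C(\kappa+1)\|v\|^4$. The optimal $\tau$ in (1) is then at most $C\{(\kappa+1)/\nu+\delta_0\eta+\eta^2\}$.

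At a unit vector, the other term on the right of (1) is at most $2(1+\eta)^2/\nu$. Since $s\ge0$, Lemma 8 gives (11) with $\kappa+1$ in place of $\kappa$. Iteration proves the claim. ∎

### A.4 Proof of Theorem 3

Put $\eta_1=\|\widehat\Sigma-\Sigma\|$, so that $\eta_1\le C\min\{\delta_1,1\}$. Since $p<b$, Young's inequality gives

$$
\varepsilon(\log p)^{1/4}\delta_{\rm c}\le\varepsilon^{3/2}(\log p/K)^{1/4}\le\varepsilon^2+p/K.
$$

Together with $\varepsilon/\nu\le C\delta_0$, this shows that

$$
\varepsilon\eta_1/\nu\le C\delta_0^2. \tag{12}
$$

*Vector steps.* Consider either use of (2), and let $\eta$ be the error of the pilot. For every unit vector $v$, the linear statistic $v^Tx_k$ satisfies

$$
|v^T\widehat Vv-s/\nu|\le C\eta_1/\nu.
$$

By part 3 of Lemma 7 and (6), the weights $w^*$ give an objective value at most

$$
C\{(\chi+\eta_1)/\nu+\delta_0\eta+\eta^2\}.
$$

Apply (7) to the minimizer in every direction $v$. By (5) and (12), the new error is at most $\eta/2+C\delta_0$, provided $\varepsilon_0$ is small enough.

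Both initial errors are at most $C$. For $\widehat\Sigma u$ this follows from Theorem 1. For the mean, all honest reports lie within $\rho=C\sqrt{p/b}$ of $\mu_0$. The chosen report has median distance at most $2\rho$, so it lies within $2\rho$ of an honest report and within $3\rho$ of $\mu_0$.

After $\ell$ steps, the error is therefore at most $C\delta_0$. This proves (a). It also gives

$$
\|R-\Sigma U\|_F\le C\sqrt r\,\delta_0
$$

for every $U$ with orthonormal columns. Lemma 7 is uniform in $u$, so $U$ may depend on the data.

*Subspace updates.* Let $U_*$ be an orthonormal basis of $\mathcal U_0$. Put $P_\perp=I-UU^T$ and $E=\Sigma-\widehat\Sigma$. Direct substitution gives $\mathcal L_U(EU)=E-P_\perp EP_\perp$. Thus (3) becomes

$$
\Sigma'-\Sigma=-P_\perp EP_\perp+\mathcal L_U(R-\Sigma U).
$$

Since $\|\mathcal L_U(F)\|_F\le3\|F\|_F$, the assumption on $\Delta$ gives

$$
\|\Sigma'-\Sigma\|\le\eta_1+C\sqrt r\,\delta_0\le\Delta/4,
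\qquad
\|(\Sigma'-\Sigma)U_*\|_F\le\frac\Delta4\|P_\perp U_*\|_F+C\sqrt r\,\delta_0.
$$

The theorem of Davis and Kahan (1970) bounds $\|\sin\Theta\|_F$ between the leading eigenspaces of $\Sigma'$ and $\Sigma$ by

$$
\frac{\|(\Sigma'-\Sigma)U_*\|_F}{\lambda_r(\Sigma)-\lambda_{r+1}(\Sigma')},
$$

whenever the denominator is positive. Here the denominator is at least $3\Delta/4$. The errors $e_j=\|P_\perp U_*\|_F$ of successive iterates therefore satisfy

$$
e_{j+1}\le e_j/3+C\sqrt r\,\delta_0/\Delta.
$$

Since $e_0\le\sqrt r$ and $\Delta\le1$, part (b) follows after $\ell$ updates. ∎

### A.5 Proof of Proposition 4

For (a), replace $\preceq$ in (1) by an inequality for all $v$. In the proof of Theorem 1, part 3 of Lemma 7 can then be used in place of part 4. This replaces $\kappa$ by $\chi$, and (5) gives covariance error $C\delta_0$. The bound $\|\sin\Theta\|_F\le2\sqrt r\|\widehat\Sigma-\Sigma\|/\Delta$ of Yu et al. (2015) completes the proof.

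For (b), take $\mu_0=0$ and $\Sigma=\frac12I+\Delta(P+vv^T)$. Here $P$ is a fixed projector of rank $r-1$, and $v$ is a unit vector in its kernel. Two choices of $v$ at angle $\vartheta$ have Kullback–Leibler divergence at most $2\Delta^2\sin^2\vartheta$ per observation.

The kernel has dimension at least $p/2+1$. It contains $e^{cp}$ lines whose pairwise angles are of any prescribed small order. Fano's inequality, or the two-point bound when $p$ is bounded, gives the lower bound $c\min\{1,\sqrt{p/n}/\Delta\}$.

Next choose two lines with $\sin\vartheta=\min\{1,\varepsilon/(10\Delta\sqrt b)\}$. By Pinsker's inequality, the two laws of a node's data are within total variation distance $\varepsilon/10$. Couple them optimally, independently over nodes. With probability at least $9/10$, at most $\varepsilon K$ nodes differ, and the adversary can then turn the first dataset into the second. The two-point bound gives $c\min\{1,\varepsilon/(\Delta\sqrt b)\}$. Combining the two lower bounds proves (b). ∎

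### A.6 Proof of Theorem 5

Suppose that a polynomial-time estimator satisfies (4). We construct a test that contradicts HPC.

Fix an integer $d_2\ge\max\{6,1/\zeta\}$, and put

$$
d_1=\lfloor ad_2\rfloor+1,\qquad d=d_1+2d_2\ge13.
$$

The input is a $d$-uniform hypergraph on $N_0$ vertices, and the clique exponent is $1/2-1/d$. Set

$$
N=\lfloor N_0/d\rfloor,\qquad J=N^{d_1},\qquad q=N^{d_2},\qquad p=2q+r.
$$

Take $K,b,\varepsilon,\Delta$ from the given scaling at this $p$. For large $N$,

$$
K\le J\le KN^{1+o(1)}. \tag{13}
$$

Constants implicit in $\asymp$ and $\gtrsim$ may depend on $d$ and $r$.

*Step 1: Gaussian arrays.* Choose $d$ disjoint vertex classes of size $N$. Keep the $N^d$ edge indicators that use one vertex from each class. Under the null they are independent fair bits.

Under the alternative, let $S_i$ be the part of the clique in class $i$. The bits on $S_1\times\dots\times S_d$ equal one, and the others are independent and fair. Put $\omega=N_0^{1/2-1/d}/d$. With probability $1-o(1)$, every $|S_i|$ lies in $[\omega/2,2\omega]$. Under the alternative, we condition on such a clique.

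Let $\phi$ be the standard normal density and let $\sigma=1/(2\log N)$. Let $g_1$ be the density of $\mathcal N(\sigma,1)$ conditioned on $[-\log N,\log N]$. For large $N$ we have $g_1/\phi\le e^{1/2}/(1-o(1))\le2$, so $g_0=2\phi-g_1$ is a density. Replace each bit $i\in\{0,1\}$ by an independent draw from $g_i$, using rejection sampling from $\phi$.

A fair bit becomes exactly $\mathcal N(0,1)$. A clique bit becomes $\mathcal N(\sigma,1)$, up to total variation error $e^{-c\log^2N}$. These errors sum to $o(1)$, so we treat the resulting array $T$ as Gaussian.

Add and subtract an independent standard Gaussian array and divide by $\sqrt2$. This gives arrays $T^+$ and $T^-$ that are independent under the null, and independent given the clique under the alternative.

Group the modes into blocks of sizes $d_1,d_2,d_2$. Each array becomes a list of $J$ matrices of size $q\times q$ with independent unit-variance entries. The clique defines product sets $\mathcal S,\mathcal A,\mathcal B$ in the three blocks. Let $u$ and $u'$ be the normalized indicators of $\mathcal A$ and $\mathcal B$. Under the alternative,

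$$
\mathbb ET_j^\pm=\beta\,\mathbf 1\{j\in\mathcal S\}\,uu'^T,
\qquad
\beta=\sigma\sqrt{|\mathcal A||\mathcal B|/2}\asymp\frac{\omega^{d_2}}{\log N}. \tag{14}
$$

*Step 2: An honest majority.* Put

$$
\varrho=\frac{\varepsilon}{2(2\omega)^{d_1}},\qquad h=\sqrt{\varrho J}\,\log^2N.
$$

Let $D$ be the $K\times J$ matrix with entries $D_{kj}=\varrho-B_{kj}$, where the $B_{kj}$ are independent Bernoulli$(\varrho)$ variables.

We have $\varrho J\gtrsim\varepsilon\sqrt J\ge1$, by (13) and $\varepsilon\ge K^{-1/2}$. Matrix Bernstein with $L=1$ and $V=\varrho J$ shows that $\|D\|\le h$ with probability $1-o(1)$. If this fails, the test stops and accepts the null.

With fresh standard Gaussian $q\times q$ matrices $G_1,\dots,G_K$, form

$$
R_k=\frac1h\sum_{j=1}^JD_{kj}T_j^+
+\sum_{l=1}^K\big[(I-DD^T/h^2)^{1/2}\big]_{kl}G_l.
$$

Given $D$ and the clique, all entries of all the $R_k$ are independent Gaussians with variance one. By (14),

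$$
\mathbb ER_k=\frac\beta h\Big(\varrho|\mathcal S|-\sum_{j\in\mathcal S}B_{kj}\Big)uu'^T. \tag{15}
$$

Call node $k$ honest if the sum in (15) is zero. Since $|\mathcal S|\le(2\omega)^{d_1}$, nodes fail to be honest independently, each with probability at most $\varepsilon/2$. By Chernoff's inequality, more than $\varepsilon K$ nodes are bad with probability at most $e^{-\varepsilon K/6}=o(1)$. From now on we also condition on a matrix $D$ for which both good events hold. All honest nodes then have the same mean in (15).

*Step 3: Node data.* Draw independent standard Gaussian matrices $X_k,G_k'\in\mathbb R^{b\times q}$. Since $q<b$, all the $X_k$ have norm at most $3\sqrt b$, except with probability $Ke^{-b/2}=o(1)$. If this fails, accept the null. Otherwise put

$$
Y_k=\frac{X_kR_k}{3\sqrt b}+\Big(I-\frac{X_kX_k^T}{9b}\Big)^{1/2}G_k'.
$$

Given $X_k$, the centered columns of $Y_k$ are independent with identity covariance. The mean of $Y_k$ is $\theta_kX_kuu'^T$, where $\theta_k$ is the coefficient in (15) divided by $3\sqrt b$.

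Up to total variation error $o(1)$, the nodes are therefore independent, and the rows of $(X_k,Y_k)$ are independent centered Gaussian vectors with covariance

$$
\begin{pmatrix}I&\theta_kuu'^T\\ \theta_ku'u^T&I+\theta_k^2u'u'^T\end{pmatrix}. \tag{16}
$$

On honest nodes, $\theta_k$ equals $\theta=\beta\varrho|\mathcal S|/(3h\sqrt b)$. We have $\varrho|\mathcal S|\asymp\varepsilon$ and $\omega^d\asymp q\sqrt J/N$. Hence

$$
\theta^2\asymp\frac{\varepsilon\,\omega^d}{bJ\log^6N}
\asymp\frac{\varepsilon q}{bN\sqrt J\log^6N}.
$$

In particular $\theta\to0$. By (13), $\theta\ge\delta_{\rm c}N^{-3/4-o(1)}$. Since $p^{-\zeta}\le N^{-1}$, it follows that $\theta\ge3\Delta$ for large $N$.

On the plane spanned by $(u,0)$ and $(0,u')$, the honest covariance (16) is

$$
\begin{pmatrix}1&\theta\\\theta&1+\theta^2\end{pmatrix}.
$$

Its eigenvalues are $\lambda_+\in[1+\theta,3)$ and $1/\lambda_+$. All other eigenvalues of (16) equal one. Let $v_*$ be the unit eigenvector for $\lambda_+$.

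Append to each row $r-1$ independent Gaussian coordinates of variance three and one of variance one, and divide the row by $\sqrt3$. The honest covariance now has dimension $p$, norm at most one, and eigengap at least $\theta/3\ge\Delta$. Its leading $r$-dimensional eigenspace contains $v_*$, padded with zeros.

The data thus satisfy (A1)–(A3). The bad nodes are Gaussian, and they are determined by $D$ and the clique, independently of the observations.

*Step 4: The test.* Run the estimator on these data, and take an orthonormal basis $\widehat v_1,\dots,\widehat v_r$ of its output. Let $\widehat u_i$ and $\widehat u_i'$ be the first and second blocks of $q$ coordinates of $\widehat v_i$. Reject the null if some entry of some vector

$$
(T_j^-)^T\widehat u_i\quad\text{or}\quad T_j^-\widehat u_i',
\qquad i\le r,\ j\le J,
$$

exceeds $\log N$ in absolute value. Every step takes time polynomial in $N_0$.

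Under the null, $T^-$ is independent of the output. Given the output, each of the polynomially many entries is a centered Gaussian with variance at most one. The rejection probability is $o(1)$.

Under the alternative, the event in (4) has probability at least $2/3-o(1)$. On that event, the projection of $v_*$ onto the output has norm at least $p^{-1/5}$. For some $i$, one of $|\widehat u_i^Tu|$ and $|\widehat u_i'^Tu'|$ is therefore at least $p^{-1/5}/\sqrt{2r}$.

Given the clique, $T^-$ is independent of the output. By (14), one of the tested entries then has conditional variance at most one and conditional mean of absolute value

$$
\gtrsim\frac{\omega^{d_2/2}\,p^{-1/5}}{\log N}
\asymp\frac{p^{1/4-1/(2d)-1/5}}{\log N}.
$$

The exponent is positive because $d\ge13$. The test therefore rejects with probability at least $2/3-o(1)$.

The two error probabilities sum to at most $1/3+o(1)$, which contradicts HPC. ∎

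### A.7 Proof of Corollary 6

Under a polynomial scaling, $\log(1/\varepsilon)\le\log K=O(\log p)$. In case (a), the condition of Theorem 3(b) therefore holds for large $p$. That theorem gives consistency, and Proposition 4(b) gives the comparison with the minimax rate when $\Delta\le1/2$. For $1/2<\Delta<1$ the comparison is with the same benchmark rate $\delta_{\rm s}/\Delta$; the matching lower bound is asserted only for $\Delta\le1/2$.

In case (b), suppose that a polynomial-time estimator is consistent. The rank is fixed, so the loss is bounded and the worst-case expected error tends to zero. Also $\Delta\le1/2$ for large $p$.

If $\delta_{\rm s}\ge\delta_{\rm c}$ for infinitely many $p$, then $\Delta\le2p^{-\zeta}\delta_{\rm s}$ along that sequence. This contradicts Proposition 4(b).

Hence $\delta_{\rm c}>\delta_{\rm s}\ge\sqrt{p/n}$ for all large $p$. This implies $\varepsilon>K^{-1/2}$ and $\Delta\le p^{-\zeta/2}\delta_{\rm c}$. A consistent estimator satisfies (4), which contradicts Theorem 5. ∎
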